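# Finding an ε-Core Vector of an Exchange Economy With n Traders Takes $\varepsilon^{-n/4+O(1)}$ Optimizations

Claude

*Autonomous unpublished manuscript*

Scarf [13] extended Lemke's pivoting method [10] to systems in which linear functions are replaced by maxima of linear functions. His purpose was to find a vector in the core of an exchange economy from the supporting hyperplanes of the coalitions' utility sets. He expected this to be faster than his other algorithm [14], which approximates those sets by a grid of corners and makes no use of their convexity. How much can convexity save? For a fixed number of traders we determine, to within an additive constant, the exponent in the number of optimization problems which must be solved.

Let $N=\{1,\dots,n\}$ be the set of traders, with $n\ge3$ fixed. Each trader has a closed convex consumption set, which contains his endowment and lies in the nonnegative orthant of a commodity space of any finite dimension. His utility function is continuous and concave. It is normalized to be nonnegative at the endowment and at most $1$ on attainable bundles.

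For a coalition $S$, let $V(S)$ be the set of $u\in\mathbb R^n$ such that $S$ can give each of its members at least $u_i$, using its own resources with free disposal. We write $1_S$ for the incidence vector of $S$. For $\lambda\in\mathbb R^n$, the vector $\lambda_S$ agrees with $\lambda$ on $S$ and is zero elsewhere, and $\lambda(S)=\sum_{i\in S}\lambda_i$. The support functions are
$$v_S(\lambda)=\sup\{\lambda_S\cdot u: u\in V(S)\},\qquad \lambda\ge0 .$$
Two familiar properties hold [3, 14].

**(P1)** $V(S)$ is closed and convex and contains $0$. If $u\in V(S)$, then $u_S\le 1_S$, and $V(S)$ contains every $u'$ with $u'_S\le u_S$.

**(P2)** If $\delta_S\ge0$ and $\sum_S\delta_S1_S=1_N$, then $\sum_S\delta_Sv_S\le v_N$.

Any family of sets with these properties will be called a *game*. A vector $u\in V(N)$ is in the *$\varepsilon$-core* if no coalition can give each of its members more than $u_i+\varepsilon$.

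An algorithm learns about the economy by making *calls*. In a call it names weights $\lambda\ge0$ and receives, for each $S$, a vector of $V(S)$ which maximizes $\lambda_S\cdot u$. A call thus consists of one concave program for each coalition, and these are linear programs when the economy is piecewise linear.

A grid of accuracy $\varepsilon$ has of the order of $\varepsilon^{-(n-1)}$ corners. The algorithm of Garg, Tao and Végh [7] for approximate equilibria with few traders also searches a grid of utility vectors. Polyhedral approximation does better. By Dudley's theorem [5], of the order of $\varepsilon^{-(n-1)/2}$ hyperplanes describe the sets $V(S)$ to within $\varepsilon$, after which Scarf's exact method can be used. A ball shows that this many hyperplanes may be necessary, and I know of no earlier bound for the core whose exponent grows more slowly than $n/2$. The correct rate is $n/4$.

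**Theorem 1:** *Fix $n\ge3$ and let $d=\lfloor (n-1)/2\rfloor$. There is a randomized algorithm which, for every economy as above and every $0<\varepsilon\le1/2$, always terminates with a vector in the $\varepsilon$-core. The expected number of calls is*
$$O\big(\varepsilon^{-d/2}\log^n(1/\varepsilon)\big).$$

**Theorem 2:** *Fix $n\ge6$ and let $\varepsilon$ be sufficiently small. Suppose that a randomized algorithm, with access to the economy only through calls, finds a vector in the $\varepsilon$-core of every such economy with probability at least $1/2$. Then its expected number of calls is*
$$\Omega\big(\varepsilon^{-(\lfloor n/2\rfloor-2)/2}\big)$$
*on some economy with polyhedral consumption sets and piecewise linear concave utilities. The number of commodities in this economy depends on $\varepsilon$.*

Here and below, implied constants depend only on $n$. Theorem 1 requires no smoothness and no bound on the rates at which utility can be transferred. Both exponents lie between $(n-5)/4$ and $(n-1)/4$. They differ by $1/2$ for even $n$ and by $1$ for odd $n$, and I have not closed this gap. Only calls are counted, as in the corresponding theory for fixed points [4, 8]. The rest of the work is done on an explicit polyhedral game and does not involve the commodities, but I do not claim the same bound for it.

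Several of the tools are borrowed. The use of welfare weights comes from Shapley [15], and the use of Kakutani's theorem is related to that of Shapley and Vohra [16]. The algorithm is a cutting plane method in the manner of Kelley [9]. The counting argument is a quantitative relative of a theorem of Anderson and Klee [2] on the singular points of convex functions. It uses Minty's parametrization [11] and a form of the Macbeath regions employed in [1, 6].

The new ingredient is a kind of approximate core vector which can be located without learning most of the game. We need some notation to describe it.

Choose $\rho=1+c$, with $c>0$ depending only on $n$. We require that $\rho^4\le2$. We also require that a nonsingular zero-one matrix of order at most $n$ keep a determinant of absolute value at least $1/2$ when its entries are multiplied by any factors between $\rho^{-4}$ and $\rho^4$. Put $\tau=\varepsilon/(4n)$, and let $K$ be the least integer with $\rho^K>8n/\tau$.

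Let $\xi_1,\dots,\xi_{n-1}$ be numbers in $[0,1]$. For each integer vector $z\in[-K,K]^{n-1}$ define
$$C_z=\{\lambda:\ \lambda_n=1,\ \ z_i-1+\xi_i\le\log_\rho\lambda_i\le z_i+\xi_i\ \text{ for } i<n\},$$
$$B_z=\{\mu:\ \mu_n=1,\ \ z_i-2\le\log_\rho\mu_i\le z_i+2\ \text{ for } i<n\}.$$
The *cells* $C_z$ tile a box $\Lambda$. The *walls* are the hyperplanes on which some $\log_\rho\lambda_i-\xi_i$ is an integer. The larger box $B_z$ contains $C_z$ and does not depend on $\xi$.

Put $\lambda^z=(\rho^{z_1},\dots,\rho^{z_{n-1}},1)$ and $m_z=\lambda^z(N)$. Let $\varepsilon_S=\varepsilon$ for $S\ne N$, let $\varepsilon_N=0$, and define
$$\ell_{S,z,\mu}(u)=\frac{\mu_S\cdot u+\varepsilon_S\,\mu(S)-v_S(\mu)}{m_z},\qquad f_{S,z}(u)=\max\Big\{0,\ \max_{\mu\in B_z}\ell_{S,z,\mu}(u)\Big\}.$$
The convex function $f_{S,z}$ measures the margin by which $S$ fails to improve on $u$, when only weights in $B_z$ may be used as evidence.

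**DEFINITION:** A pair $(u,\lambda)$, with $\lambda\in\Lambda$, is a *basic pair* if the following three conditions hold.

1. $u\in V(N)$ and $\lambda\cdot u=v_N(\lambda)$.
2. For some cell $C_z$ containing $\lambda$, we have $f_{S,z}(u)\ge\tau$ for all $S\ne N$.
3. Call $S$ *tight* if $S=N$, or if $f_{S,z'}(u)=\tau$ for some cell $C_{z'}$ containing $\lambda$. Let $k$ be the rank of the incidence vectors of the tight coalitions, and let $q$ be the number of walls containing $\lambda$. Then $k+q\ge n$.

**Theorem 3:** *For $0<\varepsilon\le1/2$ and every choice of $\xi$, every game satisfying (P1) and (P2) has a basic pair.*

Condition 3 accounts for the exponent. A tight coalition imposes an equation on $u$ alone, and a wall imposes an equation on $\lambda$ alone. Since there are at least $n$ equations, one of the two kinds supplies at least half of them, and this confines the search to about $n/2$ dimensions. Convexity then reduces the cost of each dimension from $\varepsilon^{-1}$ to $\varepsilon^{-1/2}$.

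Theorem 3 is proved in Section 1, Theorem 1 in Sections 2 to 4, and Theorem 2 in Section 5.

## 1. The Existence of a Basic Pair.

For $t\in[-K,K]^{n-1}$ put $\chi_z(t)=\prod_i\max(0,1-|t_i-z_i|)$, so that $\sum_z\chi_z(t)=1$. We first choose a vector $\omega\in\mathbb R^n$, subject to two requirements.

The first is that $\omega$ be short. Its length is to be less than $1$. It is also to be less than the distance from the line $\mathbb R1_N$ to any convex hull of incidence vectors which misses that line. There are only finitely many such hulls.

The second is that $\omega$ be in general position. Select a set $Q$ of coordinates of $t$, integer values for the other coordinates, numbers $a_{S,z}\in\{0,1\}$, and a subspace $U$ spanned by incidence vectors, with $|Q|+\dim U<n$. As the coordinates in $Q$ vary and $y$ ranges over $U$, the vectors
$$\sum_z\chi_z(t)\sum_{S\ne N}a_{S,z}1_S+y$$
form a Lipschitz image of a set of dimension less than $n$. This image has measure zero. There are finitely many selections, and we take $\omega$ outside all of the resulting sets.

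Now introduce the variables
$$u\in[-1,R]^n,\quad\lambda\in\Lambda,\quad t\in[-K,K]^{n-1},\quad a_{S,z}\in[0,1]\ \ (S\ne N),\quad\beta\in[-1,2^n].$$
Here $R>1$ is so large that $u\ge-1_N$, $\lambda\in\Lambda$ and $\lambda\cdot u\le\lambda(N)$ together imply $u_i<R$ for all $i$. Put
$$\Gamma=\sum_z\chi_z(t)\sum_{S\ne N}a_{S,z}1_S-\beta1_N-\omega,\qquad g(\mu)=\mu\cdot u-v_N(\mu).$$
By Kakutani's theorem the variables can be chosen so that, each within its own range and with the others held fixed,

- $u$ maximizes $\Gamma\cdot u$;
- $\lambda$ maximizes $g$;
- $\beta$ maximizes $\beta g(\lambda)$;
- $a_{S,z}$ maximizes $a_{S,z}\,(\tau-f_{S,z}(u))$;
- $t$ lies in the convex hull of those $z$ for which $\lambda\in C_z$.

Indeed, each of these rules defines a correspondence with a closed graph and nonempty convex values. The last rule implies that $\chi_z(t)>0$ only if $\lambda\in C_z$.

If $g(\lambda)>0$, then $\beta=2^n$ and all coordinates of $\Gamma$ are negative. Hence $u=-1_N$, which makes $g(\lambda)<0$. If $g(\lambda)<0$, then $\beta=-1$ and all coordinates of $\Gamma$ are positive. Hence $u=R1_N$, which makes $g(\lambda)>0$. Therefore $g(\lambda)=0$, and every $u_i$ is less than $R$. It follows that $\Gamma_i\le0$, with equality unless $u_i=-1$.

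Call a coalition $S\ne N$ *active* if
$$\lambda_S\cdot u+\varepsilon\lambda(S)-v_S(\lambda)\le2\tau\lambda(N).$$
If $\chi_z(t)a_{S,z}>0$, then $\lambda\in B_z$, $f_{S,z}(u)\le\tau$ and $m_z\le2\lambda(N)$, so $S$ is active. A single trader with $u_i=-1$ is also active. Add $-\Gamma_i$ to the coefficient of $\{i\}$ in the double sum defining $\Gamma$. We obtain
$$\sum_S\delta_S1_S=\beta1_N+\omega, \tag{1}$$
where the $\delta_S$ are nonnegative and vanish unless $S$ is active.

On the other hand, $1_N$ is not a nonnegative combination $\sum\delta'_S1_S$ of active coalitions. If it were, we would have $\sum\delta'_S\le n$, and (P2) would give
$$\varepsilon\lambda(N)=\lambda\cdot u+\varepsilon\lambda(N)-v_N(\lambda)\le\sum_S\delta'_S\big(\lambda_S\cdot u+\varepsilon\lambda(S)-v_S(\lambda)\big)\le2n\tau\lambda(N)=\tfrac12\varepsilon\lambda(N).$$
The convex hull of the active incidence vectors therefore misses $\mathbb R1_N$. Since $\omega$ is short, (1) forces $\sum\delta_S<1$. Hence some $z$ with $\chi_z(t)>0$ has $a_{S,z}<1$ for every $S\ne N$. For this $z$ we have $f_{S,z}(u)\ge\tau$ for all $S\ne N$, which is condition 2.

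Apply condition 2 to the coalition $\{i\}$. It gives $\mu_i(u_i+\varepsilon)\ge\tau m_z$ for some $\mu\in B_z$, and so
$$\lambda_i(u_i+\varepsilon)\ge\tau\lambda(N)/4 .$$
In particular $u_i>-\varepsilon$ for all $i$, and therefore $\Gamma=0$. Since $1_N\in\Lambda$, we have $g(1_N)\le0$, and consequently $u_i+\varepsilon\le2n$. The ratio of any two coordinates of $\lambda$ is thus at most $8n/\tau$, so that $\lambda$ is in the relative interior of $\Lambda$.

The function $g$ is concave and homogeneous, and its maximum on $\Lambda$ is zero and is attained at this interior point. Hence $g(\mu)\le0$ for every strictly positive $\mu$. The same holds for every $\mu\ge0$, because $g(\mu)+sg(1_N)\le g(\mu+s1_N)\le0$ for all $s>0$. By (P1) this means that $u\in V(N)$, which gives condition 1.

Finally, let $Q$ be the set of $i$ for which $t_i$ is not an integer. Each such $i$ places $\lambda$ on a wall, so $|Q|\le q$. If $S$ is not tight and $\chi_z(t)>0$, then $a_{S,z}$ is $0$ or $1$. The equation $\Gamma=0$ therefore expresses $\omega$ in the form considered at the start, with $U$ the span of the tight incidence vectors. General position gives $|Q|+k\ge n$. This is condition 3, and Theorem 3 is proved.

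Notice that every basic pair has $u\in[-1,1]^n$.

## 2. The Steps of the Algorithm.

The numbers $\xi_i$ are drawn once, independently and uniformly from $[0,1]$. The algorithm keeps a list of weight vectors at which calls have been made, beginning with the $n$ unit vectors. The list defines the polyhedra
$$\hat V(S)=\{u:\ \mu_S\cdot u\le v_S(\mu)\ \text{ for every }\mu\text{ in the list}\}.$$
These satisfy (P1). They also satisfy (P2). For if $\sum\delta_S1_S=1_N$ and $u^S\in\hat V(S)$, then $\sum\delta_Su^S_S$ satisfies every inequality defining $\hat V(N)$.

We mark the functions belonging to this game with a hat. Since $\hat V(S)\supseteq V(S)$, we have $\hat v_S\ge v_S$ and $\hat f_{S,z}\le f_{S,z}$. For $\mu$ in the list, $\hat v_S(\mu)=v_S(\mu)$.

Put $\theta=c\tau/(16n)$. Say that $z'$ is a *neighbor* of $z$ if $|z'_i-z_i|\le1$ for all $i$, allowing $z'=z$. A round of the algorithm consists of three rules.

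**RULE 1.** Find a basic pair $(u,\lambda)$ of the game $\hat V$, and a cell $C_z$ as in condition 2.

**RULE 2.** For every coalition $S$ and every neighbor $z'$ of $z$, find $\mu\in B_{z'}$ such that
$$\max\{0,\ \ell_{S,z',\mu}(u)\}\ge f_{S,z'}(u)-\theta/8 .$$

**RULE 3.** If each of these satisfies $\ell_{S,z',\mu}(u)\le\hat f_{S,z'}(u)+\theta$, stop and return the vector $u^*$ given by
$$u^*_i=u_i-\frac{\tau m_z}{2n\lambda^z_i}.$$
Otherwise add all of these $\mu$ to the list and begin another round.

Rule 1 can be carried out by Theorem 3, and it requires no calls. In Rule 2 we maximize $\ell_{S,z',\mu}(u)$, a concave function of $\mu$ whose values are $O(1)$. A call provides its value and a supergradient. In fixed dimension the method of centers of gravity maximizes such a function on a box, to within $\theta/8$, with $O(\log(1/\theta))$ evaluations [12]. A round therefore takes $O(\log(1/\varepsilon))$ calls.

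**Lemma 1.** *If the algorithm stops, $u^*$ is in the $\varepsilon$-core.*

For every $\mu\in B_z$ we have $\mu_S\cdot(u-u^*)\le\tau m_z$. If $S\ne N$, condition 2 for $\hat V$ thus provides $\mu\in B_z$ with
$$\mu_S\cdot u^*+\varepsilon\mu(S)\ge\hat v_S(\mu)\ge v_S(\mu).$$
For $S=N$ the same inequality holds with $\mu=\lambda$, since $\lambda\cdot u=\hat v_N(\lambda)$ and $\varepsilon\lambda(N)\ge\tau m_z$. No coalition can therefore give each member more than $u^*_i+\varepsilon$.

It remains to show that $u^*\in V(N)$. Let $g(\mu)=\mu\cdot u-v_N(\mu)$. This function is superadditive, and $g(\lambda)\ge0$. Since $\hat f_{N,z}(u)=0$, Rules 2 and 3 give $g(\mu)\le2\theta m_z$ on $B_z$.

Take any nonzero $\nu\ge0$, scaled so that $\max_i\nu_i/\lambda_i=c$. Then $(\lambda+\nu)/(1+\nu_n)$ is in $B_z$, and so
$$g(\nu)\le g(\lambda+\nu)\le4\theta m_z=\frac{c\tau m_z}{4n}\le\nu\cdot(u-u^*).$$
The last inequality uses only a coordinate in which $\nu_i=c\lambda_i$. Thus $\nu\cdot u^*\le v_N(\nu)$ for all $\nu\ge0$, which proves Lemma 1.

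## 3. Two Lemmas on Convex Functions.

Let $F$ be a convex function on $\mathbb R^n$ with Lipschitz constant $O(1)$, and let $0<\gamma\le1$. A *minorant* is an affine function $\ell\le F$. Its *slack* at $w$ is $s_\ell(w)=F(w)-\ell(w)$, and it is *exact* at $w$ if the slack is zero. Two minorants $\ell,\ell'$ with gradients $\zeta,\zeta'$ satisfy
$$s_\ell(w')-s_\ell(w)-s_{\ell'}(w')+s_{\ell'}(w)=(\zeta'-\zeta)\cdot(w'-w). \tag{2}$$

Let $D(w)$ be the set of gradients of minorants with slack at most $\gamma$ at $w$. It is compact and convex, and it defines a seminorm
$$\|h\|_w=\gamma^{-1}\max\{(\zeta-\zeta')\cdot h:\ \zeta,\zeta'\in D(w)\}.$$
By mixing minorants with one which is exact at $w$, we obtain the following fact.

**(H)** For $A\ge1$, the gradients of minorants with slack at most $A\gamma$ at $w$ lie in a translate of $A\,D(w)$. Any two of them satisfy $|(\zeta-\zeta')\cdot h|\le A\gamma\|h\|_w$.

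Say that $w$ and $w'$ are *$A$-close* if, for every minorant $\ell$, the ratio of $s_\ell(w)+\gamma$ to $s_\ell(w')+\gamma$ lies between $1/A$ and $A$. If $F$ is a sum of convex functions, then points which are $A$-close for $F$ are $A$-close for each summand. To see this, add to a minorant of one summand minorants of the others which are exact at $w$. This gives one of the two inequalities, and the other follows by symmetry.

**Lemma 2.** *(a) If $\|w'-w\|_w\le1/2$, then $w$ and $w'$ are $2$-close.*

*(b) Suppose that all points of a set are $A$-close to $w_0$, and no two of them are $2$-close. Then the size of the set is bounded in terms of $A$ and $n$.*

For (a), put $h=w'-w$. Take minorants exact at $w$ and at $w'$, and call the second one $\ell'$. By (2) and (H), $s_{\ell'}(w)\le\frac12\max(\gamma,s_{\ell'}(w))$, so that $s_{\ell'}(w)\le\gamma/2$. For an arbitrary minorant $\ell$ we then have
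$$s_\ell(w')=s_\ell(w)-s_{\ell'}(w)+(\zeta'-\zeta)\cdot h,\qquad|(\zeta'-\zeta)\cdot h|\le\tfrac12\max(\gamma,s_\ell(w)).$$
This gives $s_\ell(w')+\gamma\le2(s_\ell(w)+\gamma)$. It also gives $s_\ell(w')+\gamma\ge\frac12(s_\ell(w)+\gamma)$ when $s_\ell(w)\ge\gamma$, and otherwise that inequality is trivial.

For (b), let $w$ be a point of the set. A minorant with slack at most $\gamma$ at one of $w,w_0$ has slack at most $(2A-1)\gamma$ at the other. Thus (H) gives $\|\cdot\|_w\le2A\|\cdot\|_{w_0}$, and (2) gives $\|w-w_0\|_{w_0}\le2A$. In the seminorm $\|\cdot\|_{w_0}$ the points lie in a ball of radius $2A$, and by (a) their mutual distances exceed $1/(4A)$. Comparing volumes in the associated normed space, there are at most $(1+16A^2)^n$ of them. This proves Lemma 2.

A *net* is a maximal subset of $[-1,1]^n$ in which no two points are $2$-close. It is finite, by Lemma 2(a) and the bound $\|h\|_w=O(|h|/\gamma)$. Every point of the cube is $2$-close to a point of the net.

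**Lemma 3.** *Let $\pi$ be the projection on a set of $k\ge1$ coordinates. Summing over the points of a net,*
$$\sum_w\operatorname{vol}_k\big(\pi D(w)\big)=O\big(\gamma^{-(n-k)/2}\big).$$

Let $\bar\zeta$ be the centroid of $D=D(w)$ in its affine hull, and put $D'(w)=\frac12(D+\bar\zeta)$. The classical inclusion $-(D-\bar\zeta)\subseteq n(D-\bar\zeta)$ gives $D-D\subseteq(n+1)(D-\bar\zeta)$. Hence
$$D'(w)+\frac{D(w)-D(w)}{2n+2}\subseteq D(w). \tag{3}$$
The sets $\pi D'(w)$ lie in a bounded region and have volume $2^{-k}\operatorname{vol}_k(\pi D(w))$. It is therefore enough to show that any given $a\in\mathbb R^k$ belongs to $O(\gamma^{-(n-k)/2})$ of them.

For each net point $w$ with $a\in\pi D'(w)$, choose $\zeta\in D'(w)$ with $\pi\zeta=a$. Choose also a minorant $\ell$ with gradient $\zeta$ and slack at most $\gamma$ at $w$. The other $n-k$ coordinates of $w+\zeta$ lie in a bounded region. Divide this region into $O(\gamma^{-(n-k)/2})$ parts of diameter at most $\sqrt\gamma$. By Lemma 2(b), we need only show that two points $w,w'$ assigned to the same part are $O(1)$-close.

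Let $\ell,\zeta$ and $\ell',\zeta'$ be the choices made for these points, and put $h=w'-w$. The vector $\zeta'-\zeta$ vanishes in the $k$ selected coordinates. Applying $x\cdot y\le|x+y|^2/4$ in the others gives $(\zeta'-\zeta)\cdot h\le\gamma/4$. By (2),
$$s_\ell(w')+s_{\ell'}(w)\le3\gamma .$$

If $e\in D(w)-D(w)$, then (3) provides a minorant with gradient $\zeta+e/(2n+2)$ and slack at most $\gamma$ at $w$. Applying (2) to $\ell$ and this minorant gives $e\cdot h\le(2n+2)\,4\gamma$. Thus $\|h\|_w\le8n+8$.

Now let $\ell^*$ be any minorant, and write $s_{\ell^*}(w)+\gamma=A\gamma$. Applying (2) and (H) to $\ell^*$ and $\ell$, we find
$$s_{\ell^*}(w')+\gamma\le A\gamma+3\gamma+(8n+8)A\gamma\le(8n+12)A\gamma .$$
The roles of $w$ and $w'$ can be exchanged, so the two points are $(8n+12)$-close. This proves Lemma 3.

## 4. The Number of Rounds.

Fix $z$, and consider the rounds in which Rule 1 selects this $z$. We use the coordinates $w_i=\lambda^z_iu_i/m_z$, so that the point of each round lies in $[-1,1]^n$. Let $F$ be the sum of the true functions $f_{S,z'}$, over all coalitions $S$ and all neighbors $z'$ of $z$.

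In these coordinates the gradient of $\ell_{S,z',\mu}$, for $\mu\in B_{z'}$, vanishes off $S$. Its entries on $S$ are
$$\frac{m_z}{m_{z'}}\cdot\frac{\mu_i}{\lambda^z_i}\ \in\ [\rho^{-4},\rho^4]. \tag{4}$$
Thus $F$ has Lipschitz constant $O(1)$. For each of the numbers $\gamma=\theta/8,\ \theta/4,\ \theta/2,\dots$ not exceeding $1$, fix a net for $F$. These nets are used only in the analysis. Neither they nor $F$ depend on $\xi$.

The *error* of a round is the largest of the differences $f_{S,z'}(u)-\hat f_{S,z'}(u)$, over the summands of $F$. It is at most $4$, and it exceeds $\theta$ if the algorithm does not stop. To each round which does not stop we assign the $\gamma$ for which the error lies in $(8\gamma,16\gamma]$. We also assign to it a point $w$ of the corresponding net which is $2$-close to the point of the round.

*No two rounds receive the same $\gamma$ and $w$.* If they did, their points would be $4$-close. For each summand, Rule 2 of the earlier round supplies a minorant, either $0$ or $\ell_{S,z',\mu}$, with slack at most $\theta/8\le\gamma$ at the earlier point. Its slack at the later point is then at most $7\gamma$. Since $\mu$ has been added to the list, this minorant lies below $\hat f_{S,z'}$ in the later round. The later error would be at most $7\gamma$, which is impossible.

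Since there are finitely many nets, each of them finite, the algorithm always terminates. To count the rounds we examine which net points can be assigned. We begin with two observations about a round assigned to $\gamma$ and $w$.

For the coalition $N$ we have $\hat f_{N,z}(u)=0$, so $f_{N,z}(u)\le16\gamma$. We also have $\ell_{N,z,\lambda}(u)\ge0$. The minorants $0$ and $\ell_{N,z,\lambda}$ of $f_{N,z}$ thus have slack at most $16\gamma$ at the point of the round, and at most $33\gamma$ at $w$.

If $S\ne N$ is tight, then $\hat f_{S,z'}(u)=\tau$ for some neighbor $z'$. Hence $0<f_{S,z'}(u)\le\tau+16\gamma=O(\gamma)$. So this summand also has two minorants, $0$ and some $\ell_{S,z',\mu}$, with slack $O(\gamma)$ at $w$.

We now divide the rounds into two types, according to the number $q$ of walls.

*Type 1: $q\le d$.* By condition 3 there are $k\ge n-d$ tight coalitions with independent incidence vectors. For each of them, take any convex combination of its two minorants. For every other summand, take a fixed minorant which is exact at $w$. The sums are minorants of $F$ with slack $O(\gamma)$ at $w$, and their gradients fill a parallelepiped with $k$ edge vectors of the form (4).

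Choose $k$ coordinates on which the incidence vectors form a nonsingular matrix. By the choice of $\rho$, the projection $\pi$ of the parallelepiped on these coordinates has volume at least $1/2$. By (H), $\operatorname{vol}_k(\pi D(w))$ is bounded below by a positive constant. There are $O(1)$ possible projections, so Lemma 3 shows that only $O(\gamma^{-d/2})$ net points can be assigned to rounds of this type.

*Type 2: $q\ge d+1$.* Let $Q$ be the set of the $q$ coordinates in which $\lambda$ lies on a wall. For a net point $w$ at which $f_{N,z}\le33\gamma$, let $E(w)$ be the set of gradients of those $\ell_{N,z,\mu}$, with $\mu\in B_z$, which have slack at most $33\gamma$ at $w$ as minorants of $f_{N,z}$. For other net points let $E(w)$ be empty. These compact sets do not depend on $\xi$.

By (4), every vector in $E(w)$ has last coordinate $1$. Convex combinations with the zero minorant give all gradients in the pyramid with base $E(w)$ and apex $0$. Adding exact minorants of the other summands and using (H), we obtain
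$$\operatorname{vol}_q\big(\pi_QE(w)\big)=O\Big(\operatorname{vol}_{q+1}\big(\pi_{Q\cup\{n\}}D(w)\big)\Big), \tag{5}$$
where the subscripts indicate the coordinates retained.

If a round with wall set $Q$ is assigned to $w$, then $E(w)$ contains the gradient of $\ell_{N,z,\lambda}$. For $i\in Q$, the $i$-th coordinate of this gradient is $\rho^{\xi_i}$ or $\rho^{\xi_i-1}$. So $\pi_QE(w)$ must contain one of $2^q$ random points, each of which has density $O(1)$. The probability of this event is $O(\operatorname{vol}_q(\pi_QE(w)))$.

Sum over $w$, using (5) and Lemma 3, and then over $Q$. Since $n-q-1\le n-d-2\le d$, the expected number of rounds of this type is also $O(\gamma^{-d/2})$.

The sum of these bounds over $\gamma$ is geometric, and is $O(\theta^{-d/2})=O(\varepsilon^{-d/2})$. There are $O(\log^{n-1}(1/\varepsilon))$ choices of $z$, and each round takes $O(\log(1/\varepsilon))$ calls. Together with Lemma 1, this proves Theorem 1.

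## 5. Economies Which Require Many Calls.

Let $p=\lfloor n/2\rfloor-1\ge2$ and $m=p+1$. Consider functions $\varphi$ from the integer points of the cube $[-M,M]^p$ to $\{0,\pm e_1,\dots,\pm e_p\}$, where the $e_i$ are the unit vectors. Call $\varphi$ *admissible* if $y+\varphi(y)$ always lies in the cube, and no two vertices of a unit cell carry opposite nonzero values. Every admissible function has a zero.

We use the following theorem of Chen and Teng [4]. For fixed $p\ge2$, a randomized algorithm which finds a zero of every admissible function must, on some such function, evaluate it an expected $\Omega(M^{p-1})$ times. We shall encode $\varphi$, with $M$ of the order of $\varepsilon^{-1/2}$, first in a coloring and then in an economy.

**The coloring.** Let $\bar\varphi$ be the multilinear interpolation of $\varphi$, and let $Py$ be the point of the cube nearest to $y$. Define
$$\psi(y)=(y-Py)-\max\big(0,\ 1-|y-Py|_\infty\big)\,\bar\varphi(Py),\qquad y\in\mathbb R^p .$$
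This map has Lipschitz constant $O(1)$. On a unit cell with no zero among its vertices, $|\bar\varphi|_1=1$. Since $\varphi$ never points out of the cube, the two terms of $\psi$ do not cancel in any coordinate. Therefore $|\psi(y)|_1<1$ only if each unit cell containing $Py$ has a zero of $\varphi$ as a vertex.

Put $\sigma=(p+\frac12)^{-1/2}$ and $c_0=(\sigma-m^{-1/2})/3$. Then $\sigma\sqrt p<1$ and $c_0>0$. Let $X$ be a finite set of nonnegative unit vectors $x=(x_0,\dots,x_p)$, with every nonnegative unit vector within distance $\varepsilon$ of $X$. For a nonnegative unit vector $x$ put
$$y(x)=\frac{M+1}{c_0}\,(x_1-x_0,\dots,x_p-x_0).$$
With the convention $\psi_0=0$, the *color* of $x$ is the index $j\in\{0,\dots,p\}$ which minimizes $\psi_j(y(x))$. Ties are broken in favor of the least $x_j$, and then of the least $j$. We have
$$x_j\le\sigma-c_0\quad\text{whenever $x$ has color $j$.} \tag{6}$$
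For if $|y(x)|_\infty\le M+1$, every coordinate of $x$ is at most $m^{-1/2}+2c_0=\sigma-c_0$. Otherwise $\psi(y)=y-Py$, and the color is the index of a least coordinate of $x$, which is at most $m^{-1/2}$.

Set
$$s=\frac1{1000m},\qquad r=\sqrt{\varepsilon/s^3},\qquad M=\lfloor c_1/r\rfloor .$$
The constant $c_1>0$ is chosen so small that each $\psi_j(y(x))$ changes by less than $1/p$ when $x$ moves a distance at most $r$.

Suppose that every color occurs within distance $r$ of a nonnegative unit vector $e$. At a point of color $0$ all the $\psi_j$ are nonnegative, while at a point of color $j$ we have $\psi_j\le0$. Hence $|\psi(y(e))|_1<1$, and a zero of $\varphi$ can be found from $e$ with $2^p$ evaluations.

**The economy.** There are two groups of traders, $G=\{0,\dots,p\}$ and $H=\{0',\dots,p'\}$. If $n$ is odd there is one further trader, who takes no part. We list some *activities*, each with a coalition and a payoff for each member.

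(a) For each $x\in X$ and each index $j$, the coalition is $(G\cup H)\setminus\{j'\}$. Its members in $H$ receive $1$. The group $G$ receives the vector $x$ if $x$ has color $j$, and $(1-r^2)x$ otherwise.

(b) For each $x\in X$, the coalition $G$ receives $(1-sr^2)x$.

(c) The coalition is $H$, and each member receives $1-s^2r^2$.

(d) For each $j$, the coalition is $\{j,j'\}$. Trader $j$ receives $\sigma$, and trader $j'$ receives $1-1/(8m)$.

Activities may be run at nonnegative levels, provided that the levels of those involving any one trader sum to at most $1$. Payoffs are multiplied by the levels and added. A coalition may use the activities whose members it contains.

This is the game of an exchange economy. For each activity $\alpha$ and each ordered pair $i,j$ of distinct members, introduce a commodity $(\alpha,i,j)$, of which $j$ owns the only unit. A nonnegative bundle is in the consumption set of $i$ if he can choose nonnegative levels $\delta_\alpha$ for his activities, with sum at most $1$, so that for all $\alpha$ and $j$ the bundle contains at least $\delta_\alpha$ of $(\alpha,i,j)$ and at least $1-\delta_\alpha$ of $(\alpha,j,i)$. His utility is the largest payoff obtainable from such levels. The consumption set is polyhedral, and the utility is concave and piecewise linear, with values in $[0,1]$.

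The supply of $(\alpha,i,j)$ prevents $i$ from choosing a higher level than $j$, and from choosing a positive level when $j$ is absent. Thus all members of an activity choose the same level. Conversely, any common levels can be supplied.

**Lemma 4.** *Let $\varepsilon$ be sufficiently small, and let $u$ be in the $\varepsilon$-core. Let $e$ be the unit vector in the direction of the positive part of $u_G$. Then every color occurs within distance $r$ of $e$.*

Since all payoffs are nonnegative, we may replace $u$ by its positive part. Fix levels whose payoff is at least $u$. Let $t_j$ be the level of the activity (d) with index $j$. Let $\delta$ be the total level of activities (a) and (b), so that $t_j\le1-\delta$ for all $j$.

We shall twice use a simple remark. If $0<b\le1$ and $|u_G|\le b-3m\varepsilon$, then some $x\in X$ has $bx_i>u_i+\varepsilon$ for all $i\in G$. To find it, normalize $u_G+3\varepsilon1_G$ and take the nearest point of $X$.

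Because of activity (c), some trader $i'$ has $u_{i'}\ge1-2s^2r^2$. Since $u_{i'}\le1-t_i/(8m)$, this gives $t_i\le16ms^2r^2$. The payoff vector of $G$ from the activities (d) therefore has length at most $\sigma\sqrt p\,(1-\delta)+16ms^2r^2$.

Write the payoff of $G$ in an activity $\alpha$ of kind (a) or (b) as $(1-\kappa_\alpha)x^\alpha$, where $\kappa_\alpha$ is $0$, $sr^2$ or $r^2$. Its inner product with $e$ is
$$(1-\kappa_\alpha)\big(1-\tfrac12|x^\alpha-e|^2\big)\le1-\kappa_\alpha-\tfrac14|x^\alpha-e|^2 .$$
Since $|u_G|=e\cdot u_G$, summing over these activities gives
$$\sum_\alpha\delta_\alpha\Big(\kappa_\alpha+\tfrac14|x^\alpha-e|^2\Big)+(1-\sigma\sqrt p)(1-\delta)\ \le\ 1-|u_G|+16ms^2r^2\ \le\ 2sr^2. \tag{7}$$
The last inequality holds because the remark, applied to the activities (b), gives $|u_G|>1-sr^2-3m\varepsilon$. This also shows that $e$ is well defined.

Three consequences follow from (7). For small $\varepsilon$ we have $1-\delta\le s$. The activities with $\kappa_\alpha=r^2$ have total level at most $2s$. Those with $|x^\alpha-e|>r$ have total level at most $8s$. Let $L_j$ be the total level of the activities (a) with index $j$. We conclude that
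$$L_j\le10s\quad\text{unless color $j$ occurs within distance $r$ of $e$.} \tag{8}$$

Suppose that the activities (b) had total level at least $1/2$. Then (7) would give
$$1-|u_G|\ge\tfrac12sr^2-16ms^2r^2\ge3m\varepsilon,$$
so some $x\in X$ would exceed $u_G$ by more than $\varepsilon$ in every coordinate. The activities (a) would have total level at most $1/2$, so each member of $H$ would receive at most $1-\frac12s^2r^2<1-\varepsilon$. The activity (a) belonging to $x$ and its color would then give each of its members a gain of more than $\varepsilon$. This is impossible.

Hence $\sum_jL_j\ge\frac12-s\ge\frac13$, and some $j$ has $L_j\ge1/(3m)$. By (8), color $j$ occurs within $r$ of $e$. By (6) and (7), for small $\varepsilon$,
$$u_j\le(1+16ms^2r^2)(\sigma-c_0+r)<\sigma-\varepsilon .$$

Now suppose that some color $i$ does not occur within $r$ of $e$. Let $L_H$ be the level of activity (c). The constraint on trader $i'$ gives $\sum_{l\ne i}L_l+L_H\le1$. Therefore
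$$u_{j'}\le\sum_{l\ne j}L_l+L_H+t_j\le1-L_j+L_i+t_j\le1-\frac1{3m}+11s<1-\frac1{8m}-\varepsilon .$$
Both $j$ and $j'$ would gain more than $\varepsilon$ from their activity (d). This contradiction proves Lemma 4.

It remains to see that a call can be answered with $O(1)$ evaluations of $\varphi$. For each of the $2m+2$ coalitions named in (a) to (d), it is enough to find one activity of greatest weighted payoff. The answer for every $S$ is then given by a linear program in the levels of these activities.

Only the activities (a) depend on $\varphi$. If $\lambda_G=0$, any fixed $x$ will do. Otherwise let $e=\lambda_G/|\lambda_G|$. The point of $X$ nearest to $e$ gives $G$ a weighted payoff of at least $|\lambda_G|(1-r^2)(1-\varepsilon^2/2)$, whatever its color. So every optimal $x$ lies within $2r$ of $e$. Since $rM=O(1)$, the colors of all these points are determined by $O(1)$ values of $\varphi$.

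Suppose, then, that an algorithm finds an $\varepsilon$-core vector with probability at least $1/2$, using an expected number of at most $T$ calls on each of these economies. We simulate it, apply Lemma 4 to its output, and repeat until a zero of $\varphi$ is found. This takes an expected $O(T+1)$ evaluations. By the theorem of Chen and Teng,
$$T=\Omega(M^{p-1})=\Omega\big(\varepsilon^{-(p-1)/2}\big),$$
which is the assertion of Theorem 2.
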